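# A One-Point Convergence Condition for Partial Linearization Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study partial linearization for a variational inequality over a compact convex set. The cost approximation $g(x,y)$ is continuously differentiable, with a symmetric and positive definite Jacobian in $x$. Dafermos' convergence condition bounds the norm of a product of three matrices, evaluated at three unrelated points. We ask what remains true when the points coincide. Let $\rho$ bound this one-point product. If $\rho<1/200$, the unmodified algorithm converges globally, and a merit function contracts by the factor $200\rho$, whatever the dimension and conditioning. The algorithm may cycle when $\rho=\sqrt{8/9}$. For every $\rho<1$, however, an anchored algorithm with the same subproblems, solved exactly, converges linearly. Its bound on the number of subproblems depends only logarithmically on the variation of the Jacobian over the feasible set.

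**Keywords:** *Variational Inequalities, Traffic Equilibria, Partial Linearization, Linear Convergence*

## 1 Introduction

Asymmetric traffic equilibrium problems are commonly solved through a sequence of convex programs. The travel cost is replaced by an integrable approximation, built at the current flow, and the equilibrium of the approximate model becomes the next flow. Diagonalization and projection methods are of this type. Patriksson [11] describes them as partial linearization algorithms, and shows that their subproblems agree with those of the scheme of Dafermos [2].

The standard convergence condition for the class is also due to Dafermos. It compares the interactions at one flow with the congestion effects at two other flows, chosen independently. It therefore tends to fail when costs are strongly nonlinear, even if the interactions are weak at every flow. Patriksson notes that the condition is restrictive and hard to verify, and proposes line searches as a remedy [11, Section 5.4].

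In this paper we ask whether the three points are needed at all. Suppose that the condition holds, with a constant $\rho$, whenever they coincide. Under the standing assumptions of Section 2.1 we obtain the following answer.

- The unmodified algorithm converges linearly if $\rho<1/200$. It still converges with truncated subproblems whose errors tend to zero. The threshold is the same for all problems and all approximations.
- The unmodified algorithm may cycle for some $\rho<1$.
- Dafermos' threshold $\rho<1$ is recovered by anchoring the iteration at a feasible point for a few steps at a time. The variation of the Jacobian enters the resulting complexity bound only through its logarithm.

Section 2 states the conditions, relates them to earlier work and gives a network example. Section 3 treats the unmodified algorithm and its limitations, and Section 4 the anchored algorithm. Open questions are collected in Section 5.

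## 2 The variational inequality and its subproblems

### 2.1 The subproblem and its gap function

Let $X\subset\mathbb R^n$ be nonempty, compact and convex, and let $E$ be the linear span of $X-X$. The problem is

**[VIP]** find $x^*\in X$ such that $F(x^*)^T(x-x^*)\ge0,\ \forall x\in X$.

Throughout, $g$ is continuously differentiable on a neighbourhood of $X\times X$, and $g(x,x)=F(x)$. We denote its Jacobians by
$$A(x,y)=\nabla_xg(x,y),\qquad B(x,y)=\nabla_yg(x,y),$$
and assume that $A$ is symmetric and positive definite on $X\times X$. These are the assumptions of [2]. Since $F$ is continuous, [VIP] has a solution.

By the symmetry of $A$, the function
$$\Psi(x,y)=\int_0^1 g(y+s(x-y),y)^T(x-y)\,ds$$
has the derivative $u^Tg(x,y)$ with respect to $x$ in every feasible direction $u$. It is strongly convex in $x$, and $\Psi(y,y)=0$. The subproblem at $y\in X$ is

**[PL-SUB]** $\quad\min_{x\in X}\Psi(x,y)$,

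and its solution is denoted by $S(y)$. The *excess* of a point $x$ in this subproblem, and the *gap* at $y$, are
$$e_y(x)=\Psi(x,y)-\Psi(S(y),y),\qquad G(y)=e_y(y)=-\Psi(S(y),y).$$
The function $G$ is the gap function of [11, Theorem 5.5]. It is nonnegative, and vanishes exactly at the solutions to [VIP]. For a solution $x^*$ we have $S(x^*)=x^*$, and we write $e_*=e_{x^*}=\Psi(\cdot,x^*)$.

Define the local norm $|u|_{x,y}=(u^TA(x,y)u)^{1/2}$, and let $\omega(u)=\min_{x,y\in X}|u|_{x,y}^2$. Let $\kappa\ge1$ be the smallest number such that
$$\omega(u)\le|u|_{x,y}^2\le\kappa\,\omega(u),\qquad\forall u\in E,\ \forall x,y\in X.$$
Thus $\kappa$ measures how much $A$ varies over the feasible set.

### 2.2 Convergence conditions

Dafermos' condition [2], which is (5.3) in [11], reads

**[D]** $\quad\big\|A(x^1,y^1)^{-1/2}B(x^2,y^2)A(x^3,y^3)^{-1/2}\big\|<1,\quad\forall x^i,y^i\in X.$

We let the three points coincide, and consider only directions parallel to $X$.

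**[P$_\rho$]** $\quad|u^TB(x,y)v|\le\rho\,|u|_{x,y}|v|_{x,y},\quad\forall u,v\in E,\ \forall x,y\in X.$

Here $\rho>0$. By compactness, [D] implies [P$_\rho$] for some $\rho<1$. We also use a monotonicity condition, in which $0<\mu\le1$.

**[M$_\mu$]** $\quad v^T[A(x,y)+B(x,y)]v\ge\mu|v|_{x,y}^2,\quad\forall v\in E,\ \forall x,y\in X.$

If $\rho<1$, then [P$_\rho$] implies [M$_{1-\rho}$].

Comparing the local norms directly gives convergence under [P$_\rho$] when $\rho\kappa<1$. Other norm conditions for linearization and relaxation methods are studied by Pang and Chan [10] and by Magnanti and Perakis [7]. The condition of Florian and Spiess [4] for diagonalization is imposed at the equilibrium, and gives local convergence.

The closest earlier result known to us is Sherman's [12]. If $g(x,y)=\nabla\Phi(x)+Jy$, with $J$ constant and skew-symmetric, then [P$_\rho$] is his second order criterion for *area convexity*, which he uses in an extragradient-type method. Cohen, Sidford and Tian [1] and Jambulapati and Tian [6] cover nonlinear mappings, under inequalities for triples of points and a fixed regularizer. Here the hypothesis stays pointwise, although $B$ may be nonconstant and the metric $A$ may depend on the current iterate $y$.

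The following example shows how far apart [D] and [P$_\rho$] can be.

**Example 2.1** Three parallel arcs, indexed modulo 3, carry a demand $d$. Their costs are
$$t_a(f)=\exp\!\big(f_a+\tfrac14(f_{a+1}+f_{a-1})\big)+\theta\,(d+f_{a+1}-f_{a-1}),\qquad\theta=\tfrac17e^{d/2}.$$
In the diagonalization method, $g_a(x,y)$ is $t_a$ evaluated at $f_a=x_a$ and $f_b=y_b$, $b\neq a$. Then $A$ is diagonal, with entries $A_a=\exp(x_a+(d-y_a)/4)$, whose product is $e^{3d/2}$.

For $u,v\in E$, the three minors $u_av_{a+1}-u_{a+1}v_a$ have a common value $\Delta$, and
$$u^TBv=-\tfrac14u^TAv+3\theta\Delta .$$
Lagrange's identity and the arithmetic-geometric mean inequality give
$$|u|^2|v|^2\ge(A_1A_2+A_2A_3+A_3A_1)\Delta^2\ge3e^{d}\Delta^2.$$
Hence [P$_{1/2}$] holds for every $d$, since $\frac14+\frac{\sqrt3}7<\frac12$. Also, $\ln\kappa\le5d/4$.

To test [D], take $u=(1,-1,0)$ and $v=(0,1,-1)$. Let $x^1=(0,0,d)$, $x^2=(0,d,0)$ and $x^3=y^2=(d,0,0)$. Then $|u|^2_{x^1,y^1}$ and $|v|^2_{x^3,y^3}$ are at most $2e^{d/4}$, while $u^TB(x^2,y^2)v\ge\frac14e^{5d/4}$. The norm in [D] therefore reaches at least $e^d/8$.

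We close the section with two consequences of [M$_\mu$].

**Lemma 2.1** *Assume that* [M$_\mu$] *holds.*

*(a) If $c,z\in X$, $0<\lambda<1$ and $y=c+\lambda(z-c)$, then $-\Psi(z,y)\le(1-\lambda\mu)G(c)$.*

*(b) If $x^*$ solves* [VIP], *$x\in X$ and $v=x-x^*$, then $G(x)\ge e_*(x^*+\mu v)\ge\frac12\mu^2\omega(v)$. In particular, the solution is unique.*

**Proof** Let $v=z-c$ and $p(t,\tau)=v^Tg(c+tv,c+\tau v)$, for $t,\tau\in[0,1]$. Then $p$ is nondecreasing in $t$, and [M$_\mu$] says that $(1-\mu)\partial_tp+\partial_\tau p\ge0$. Hence
$$p(t,\tau)\ge p(t-(1-\mu)\tau,0)\qquad\text{if }(1-\mu)\tau\le t\le1.\tag{2.1}$$

(a) Let $b=1-\lambda+\lambda\mu\le1$. By (2.1) and the monotonicity of $p(\cdot,0)$,
$$\Psi(z,y)=\int_\lambda^1p(t,\lambda)\,dt\ge\int_{\lambda\mu}^bp(t,0)\,dt\ge\frac{1-\lambda}b\int_0^bp(t,0)\,dt\ge-\frac{1-\lambda}b\,G(c).$$
Finally, $(1-\lambda)/b=1-\lambda\mu/b\le1-\lambda\mu$.

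(b) Take $c=x^*$ and $z=x$. By (2.1),
$$G(x)\ge-\Psi(x-\mu v,x)=\int_{1-\mu}^1p(t,1)\,dt\ge\int_0^\mu p(t,0)\,dt=e_*(x^*+\mu v).$$
The last inequality of the statement follows from $p(0,0)\ge0$ and $\partial_tp\ge\omega(v)$. □

## 3 The successive approximation algorithm

### 3.1 A comparison of two subproblems

In this section we study the iteration $x^{(l+1)}=S(x^{(l)})$. The usual contraction argument carries a norm from one point to another, which [P$_\rho$] does not permit. We work with level sets instead.

Suppose that one subproblem has a low excess on a segment parallel to the change in $y$. The next lemma shows that its excess remains low halfway towards the solution to the other subproblem.

**Lemma 3.1** *Assume that* [P$_\rho$] *holds. Let $y^0,y^1,o,m\in X$ and $w=32\rho\,(y^1-y^0)$. If $o\pm w\in X$, $e_{y^0}(o\pm w)\le h$ and $e_{y^1}(m)\le\varepsilon$, then*
$$e_{y^0}\big(\tfrac12(o+m)\big)\le\tfrac43h+3\varepsilon .$$

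**Proof** Let $\beta=1/32$, $v=y^1-y^0$ and $y(\tau)=y^0+\tau v$, $0\le\tau\le1$. Parametrize the (possibly degenerate) triangle with base $[o-w,o+w]$ and apex $m$ by
$$x(s,t)=o+s(m-o)+tw,\qquad0\le s\le1,\quad|t|\le1-s.$$
The functions $\psi_i(s,t)=e_{y^i}(x(s,t))$, $i=0,1$, are convex and nonnegative. Below, $B$ and all norms are evaluated at $(x(s,t),y(\tau))$. Since $\rho v=\beta w$,
$$|u^TBv|\le\beta|u|\,|w|,\qquad\forall u\in E.\tag{3.1}$$

*1. Derivatives parallel to the base.* Let $Q(s,t,\tau)=w^Tg(x(s,t),y(\tau))$, so that $Q(s,t,i)=\partial_t\psi_i(s,t)$. We have $\partial_tQ=|w|^2$, and (3.1) gives $|\partial_\tau Q|\le\beta\,\partial_tQ$. Integration along a segment in the $(t,\tau)$-plane yields
$$Q(s,t,\tau)\le Q(s,t+\beta,\tau'),\qquad\forall\tau,\tau'\in[0,1],\tag{3.2}$$
whenever both points belong to the triangle.

*2. Derivatives towards the apex.* Let $\langle\cdot\rangle$ denote the average over $\sigma\in[-\frac14,\frac14]$, with $t=(1-s)\sigma$. For fixed $\sigma$, the point $x(s,t)$ moves in the direction $u_\sigma=m-o-\sigma w$ as $s$ increases. Define
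$$\bar\psi_i(s)=\langle\psi_i\rangle,\qquad P(s,\tau)=\langle u_\sigma^Tg\rangle,\qquad C(s,\tau)=\langle|w|^2\rangle .$$
The functions $\bar\psi_i$ are convex and nonnegative. They satisfy $\bar\psi_i'(s)=P(s,i)$, $\bar\psi_0(0)\le h$ and $\bar\psi_1(1)\le\varepsilon$.

For $\delta>0$, (3.1) gives
$$\delta\,\partial_sP+\partial_\tau P\ge\big\langle\delta|u_\sigma|^2-\beta|u_\sigma||w|\big\rangle\ge-\frac{\beta^2}{4\delta}\,C .$$
Integrating along $\tau\mapsto(s+\delta\tau,\tau)$, we obtain
$$\bar\psi_1'(s+\delta)\ge\bar\psi_0'(s)-\frac{\beta^2}{4\delta}\max_{[s,s+\delta]\times[0,1]}C.\tag{3.3}$$

We next show that either of the functions $\psi_i$ controls $C$ for all $\tau$. Fix $s<1$ and let $r=(1-s)/4$. Since $\partial_tQ=|w|^2$,
$$C(s,\tau)=\frac{Q(s,r,\tau)-Q(s,-r,\tau)}{2r}.$$
Suppose that $\psi_i(s,t)\le H$ for $|t|\le b$, where $r+\beta<b\le1-s$. By (3.2), convexity and $\psi_i\ge0$,
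$$Q(s,r,\tau)\le\partial_t\psi_i(s,r+\beta)\le\frac H{b-r-\beta}.$$
The same bound holds for $-Q(s,-r,\tau)$. Therefore
$$C(s,\tau)\le\frac{4H}{(1-s)(b-r-\beta)},\qquad\forall\tau\in[0,1].\tag{3.4}$$

*3. A bound on $\psi_1$.* Let $N=\max\{h,\bar\psi_0(\frac12)\}$. Jensen's inequality gives $\psi_0(\frac12,0)\le N$, so by convexity
$$\psi_0(s,t)\le N\qquad\text{for }|t|\le1-2s.$$
For $\frac18\le s\le\frac14$, apply (3.4) with $i=0$ and $b=1-2s$. Here $1-s\ge\frac34$ and $b-r-\beta\ge\frac9{32}$, so $C\le512N/27$.

By convexity, $\bar\psi_0'(\frac18)\ge8[\bar\psi_0(\frac18)-\bar\psi_0(0)]\ge-8h$. Thus (3.3), with $s=\delta=\frac18$, gives $\bar\psi_1'(\frac14)\ge-8h-N/27$. It follows that
$$\psi_1(\tfrac14,0)\le\bar\psi_1(\tfrac14)\le\bar\psi_1(1)-\tfrac34\bar\psi_1'(\tfrac14)\le\varepsilon+6h+\tfrac1{36}N .$$

For $0\le t\le\frac{15}{32}$, integration of (3.2) gives
$$\psi_1(\tfrac14,t)-\psi_1(\tfrac14,0)\le\psi_0(\tfrac14,t+\beta)-\psi_0(\tfrac14,\beta)\le N.$$
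For $-\frac{15}{32}\le t\le0$ the same holds with $-\beta$ in place of $\beta$. Hence, with $M=6h+\frac32N$, we have $\psi_1(\frac14,t)\le\varepsilon+M$ for $|t|\le\frac{15}{32}$. Taking convex combinations with the apex, we get
$$\psi_1(s,t)\le\varepsilon+\tfrac43(1-s)M\qquad\text{for }s\ge\tfrac14,\ |t|\le\tfrac58(1-s).$$

*4. A bound on $\psi_0$.* For $\frac12\le s\le\frac34$, apply (3.4) with $i=1$ and $b=\frac58(1-s)$. Now $1-s\ge\frac14$ and $b-r-\beta\ge\frac1{16}$, so $C\le256\varepsilon+256M/3$.

By convexity, $\bar\psi_1'(\frac34)\le4[\bar\psi_1(1)-\bar\psi_1(\frac34)]\le4\varepsilon$. Thus (3.3), with $s=\frac12$ and $\delta=\frac14$, gives $\bar\psi_0'(\frac12)\le\frac{17}4\varepsilon+\frac1{12}M$. Consequently,
$$\bar\psi_0(\tfrac12)\le\bar\psi_0(0)+\tfrac12\bar\psi_0'(\tfrac12)\le\tfrac54h+\tfrac1{16}N+\tfrac{17}8\varepsilon .$$
The right-hand side also bounds $h$, and hence it bounds $N$. Solving for $N$ gives $N\le\frac43h+\frac{34}{15}\varepsilon$. Since $\psi_0(\frac12,0)\le N$, the lemma follows. □

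### 3.2 Linear convergence

The excess $e_*$ is not itself a suitable merit function. On $X=[-1,1]$, let $g(x,y)=\pi(x+\rho y)$, with $\pi(0)=0$, $\pi'>0$ and $\rho<1$. Then [P$_\rho$] holds and $S(y)=-\rho y$, but $e_*$ may be arbitrarily much steeper on one side of the solution than on the other.

We therefore allow the error vector to be translated, and define
$$V(x)=\min\Big\{\max\{e_*(p),e_*(q)\}\ :\ p,q\in X,\ p-q=\tfrac12(x-x^*)\Big\}.$$
This is the lowest level of $e_*$ at which the level set contains a translate of half the error vector.

**Lemma 3.2** *If* [P$_\rho$] *holds with $\rho\le2/5$, then $V(x)\le G(x)\le34\kappa^2V(x)$ for all $x\in X$.*

**Proof** Let $v=x-x^*$. Condition [M$_{1/2}$] holds, so Lemma 2.1(b) gives $G(x)\ge e_*(x^*+\frac12v)\ge V(x)$.

Let $\gamma=F(x^*)^Tv$. For $z\in X$ we have $F(x^*)^T(x-z)\le\gamma$. The Jacobian of $F$ at $\xi$ is $A(\xi,\xi)+B(\xi,\xi)$, and so
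$$[F(x)-F(x^*)]^T(x-z)\le(1+\rho)\kappa\sqrt{\omega(v)\,\omega(z-x)}.$$
Also, $\Psi(z,x)\ge F(x)^T(z-x)+\frac12\omega(z-x)$. Maximizing $-\Psi(z,x)$ over $z$, we obtain
$$G(x)\le\gamma+\tfrac12(1+\rho)^2\kappa^2\omega(v)\le\gamma+\kappa^2\omega(v).$$

Let $p,q$ attain $V(x)$. Then
$$V(x)\ge e_*(p)\ge F(x^*)^T(q-x^*)+\tfrac12\gamma\ge\tfrac12\gamma .$$
Strong convexity on $[q,p]$ and $e_*\ge0$ give $V(x)\ge\frac18\omega(p-q)=\frac1{32}\omega(v)$. Hence $G(x)\le(2+32\kappa^2)V(x)$. □

**Theorem 3.1** *Assume that* [P$_\rho$] *holds with $\rho<1/200$. Let $\{x^{(l)}\}\subset X$ satisfy $e_{x^{(l)}}(x^{(l+1)})\le\varepsilon_l$, so that subproblem $l$ is solved to within $\varepsilon_l$ in objective value. Then*
$$V(x^{(l+1)})\le200\rho\,V(x^{(l)})+3\varepsilon_l .$$
*If $\varepsilon_l\to0$, then $\{x^{(l)}\}$ converges to the unique solution to* [VIP]. *If the subproblems are solved exactly, then*
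$$G(x^{(l)})\le34\kappa^2(200\rho)^l\,G(x^{(0)}).$$

**Proof** Let $p,q$ attain $V(x^{(l)})$. Put $\eta=128\rho<1$ and $h=\eta V(x^{(l)})$, and define $o$ and $w$ by
$$o+w=x^*+\eta(p-x^*),\qquad o-w=x^*+\eta(q-x^*).$$
These points are feasible, and $e_*(o\pm w)\le h$ by convexity. Moreover,
$$w=\tfrac12\eta(p-q)=32\rho\,(x^{(l)}-x^*).$$
Lemma 3.1, with $y^0=x^*$, $y^1=x^{(l)}$ and $m=x^{(l+1)}$, gives
$$e_*\big(\tfrac12(o+x^{(l+1)})\big)\le\tfrac43h+3\varepsilon_l .$$
By convexity, $e_*(\frac12(o+x^*))\le\frac12h$. The two points differ by $\frac12(x^{(l+1)}-x^*)$, so
$$V(x^{(l+1)})\le\tfrac{512}3\rho\,V(x^{(l)})+3\varepsilon_l.$$
This proves the recursion. The remaining statements follow from Lemmas 3.2 and 2.1(b). □

Neither $\kappa$ nor the dimension appears in the recursion. The algorithm needs no line search and no knowledge of $\rho$.

### 3.3 Limits of the result

The constant $1/200$ is conservative, but it cannot be replaced by one.

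**Theorem 3.2** *There is a problem in $\mathbb R^2$, with $g$ polynomial, for which* [P$_\rho$] *holds with $\rho=\sqrt{8/9}$ and the iteration $x^{(l+1)}=S(x^{(l)})$ has a cycle of length four.*

**Proof** Let $X=[-1,1]^2$, let $R$ be the rotation through a right angle, and put
$$\Phi(x)=\tfrac12\|x\|^2+\tfrac1{72}\big(x_1^4-6x_1^2x_2^2+x_2^4\big),\qquad g(x,y)=\nabla\Phi(x)-\tfrac89Ry .$$
The eigenvalues of $A=\nabla^2\Phi(x)$ are $1\pm\|x\|^2/6$. Hence $A$ is positive definite on $X$, and $\det A\ge8/9$. In the plane,
$$|u^TRv|=|\det(u,v)|\le|u|\,|v|/\sqrt{\det A},$$
which gives the stated value of $\rho$. At every corner $c$ of the square, $\nabla\Phi(c)=\frac89c$. Therefore $g(Rc,c)=0$ and $S(c)=Rc$. □

One might hope to localize the condition further, by imposing it only for $x=y$. For diagonalization this amounts to requiring a condition of the type in [4] at every feasible point. No constant is then small enough.

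**Theorem 3.3** *For every $\delta>0$ there are an $n$ and a smooth, strongly monotone gradient mapping $F$ on $X=[-1,1]^n$ with the following properties. If $D(x)$ is the diagonal part of $F'(x)$, then*
$$\big\|D(x)^{-1/2}[F'(x)-D(x)]D(x)^{-1/2}\big\|\le\delta,\qquad\forall x\in X,$$
*and the diagonalization method has a cycle of length two.*

**Proof** Let $r_0=e^{-2/\delta}$. Choose a smooth nonincreasing function $\chi$ that equals $\frac12$ on $[0,r_0]$, vanishes on $[1,\infty)$ and satisfies $r|\chi'(r)|\le\delta/2$. This is possible because $\frac\delta2\ln(1/r_0)>\frac12$. Take $n\ge4/r_0^2$ and $b=n^{-1/2}(1,\dots,1)$, and define
$$F(x)=x-\chi(\|x-b\|)(x-b)-\chi(\|x+b\|)(x+b).$$
The open unit balls around $b$ and $-b$ are disjoint. Hence, at every point,
$$F'=(1-\chi(r))I+r|\chi'(r)|\,\nu\nu^T$$
for some $r\ge0$ and some unit vector $\nu$. This matrix is symmetric, and its eigenvalues and diagonal entries are at least $\frac12$. Its off-diagonal part has norm at most $\delta/2$, since $\|\nu\nu^T-\mathrm{diag}(\nu_i^2)\|\le1$. This proves the bound.

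Reversing the sign of coordinate $i$ of $b$ moves the point a distance $2/\sqrt n\le r_0$. At the resulting point, $F_i=-b_i-\frac12(-2b_i)=0$. Thus $g(-b,b)=0$ and $S(b)=-b$. Since $F$ is odd, $S(-b)=b$. □

A related negative result appears in [15]: when interactions are not bilinear, strong monotonicity does not ensure convergence of the continuous best-response dynamics.

## 4 An anchored algorithm

Theorem 3.1 requires a small constant, but such a constant can always be produced. If $y$ is confined to a copy of $X$ that has been contracted towards a point $c$, then $B$ is multiplied by the contraction ratio, while $A$ is unchanged. Lemma 2.1(a) shows that solving the contracted problem reduces the gap. This leads to the following method, in which $0<\lambda<1$ is fixed.

**[A-PL]** Given $c=x^{(l)}$, stop if $G(c)=0$. Otherwise let $z^0=c$, and for $k=0,1,\dots$ calculate
$$y^k=c+\lambda(z^k-c),\qquad z^{k+1}=S(y^k).$$
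Let $x^{(l+1)}=y^k$ for the first $k$ such that
$$G(y^k)+e_{y^k}(z^k)\le G(c).\tag{4.1}$$

The test requires no additional subproblem, since $G(y^k)=-\Psi(z^{k+1},y^k)$ and $e_{y^k}(z^k)=\Psi(z^k,y^k)+G(y^k)$.

Approximating an implicit step by a contractive inner iteration is the idea behind Nemirovski's prox-method [9]. Subproblems over contracted feasible sets are used by Doikov and Nesterov [3]. What is new here is that the inner iteration converges under a one-point condition.

**Theorem 4.1** *Assume that* [P$_\rho$] *and* [M$_\mu$] *hold, where $\rho>0$ is arbitrary, and let $\lambda\rho\le1/400$. With exact subproblem solutions, every iteration of* [A-PL] *satisfies* (4.1) *for some*
$$k\le\Big\lceil\log_2\frac{68\kappa^2}{\lambda\mu}\Big\rceil ,$$
*and*
$$G(x^{(l+1)})\le\big(1-\tfrac12\lambda\mu\big)\,G(x^{(l)}).$$
*The iterates either reach the unique solution to* [VIP] *or converge to it linearly.*

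**Proof** Fix $c=x^{(l)}$ and put $\hat g(x,z)=g(x,c+\lambda(z-c))$. This mapping satisfies the standing assumptions for the variational inequality with cost $\hat F(z)=\hat g(z,z)$. Its Jacobians are $A$ and $\lambda B$. It therefore satisfies [P$_{1/400}$], and its variation constant is at most $\kappa$.

The sequence $\{z^k\}$ is the successive approximation sequence for $\hat g$. The corresponding gap function satisfies $\hat G(z^k)=e_{y^k}(z^k)$ and $\hat G(c)=G(c)$. Theorem 3.1 gives
$$e_{y^k}(z^k)\le34\kappa^2\,2^{-k}\,G(c).\tag{4.2}$$
By Lemma 2.1(a),
$$G(y^k)=-\Psi(z^k,y^k)+e_{y^k}(z^k)\le(1-\lambda\mu)G(c)+e_{y^k}(z^k).\tag{4.3}$$
Hence (4.1) holds as soon as $2e_{y^k}(z^k)\le\lambda\mu\,G(c)$. By (4.2), this is the case when $2^k\ge68\kappa^2/(\lambda\mu)$.

Whenever (4.1) holds, adding it to (4.3) gives $2G(y^k)\le(2-\lambda\mu)G(c)$. Linear convergence of the iterates then follows from Lemma 2.1(b). □

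Taking $\mu=1-\rho$, we recover Dafermos' threshold.

**Corollary 4.1** *Assume that* [P$_\rho$] *holds with $\rho<1$, and let $\lambda=1/400$. For $0<\varepsilon\le\frac12$,* [A-PL] *reduces the gap by the factor $\varepsilon$ after*
$$O\Big(\frac1{1-\rho}\,\log\frac{2\kappa}{1-\rho}\,\log\frac1\varepsilon\Big)$$
*exact subproblem solutions. The implied constant is absolute, and the algorithm uses neither $\rho$ nor $\kappa$.*

In Example 2.1, with $d\ge1$, this bound is $O(d\log(1/\varepsilon))$, although [D] is violated by a factor exponential in $d$.

The corollary does not extend to $\rho=1$. On $X=[-1,1]$, the mapping $g(x,y)=x-y+y^3/3$ satisfies [P$_1$], with $S(y)=y-y^3/3$ and $x^*=0$. If $c>0$, induction gives $0\le z^k\le c$ and $c-z^k\le c^3/(3(1-\lambda))$. The steps are of order at most $c^3$, which excludes linear convergence.

Convergence as such under [M$_\mu$] can also be obtained by line searches on $G$. Indeed, [M$_\mu$] implies $(\nabla_x\Psi+\nabla_y\Psi)^T(x-y)\ge0$, which is the type of condition used in the descent methods of [8, 13, 14]. Theorem 4.1 adds a global rate that depends only on $\rho$ and $\mu$, at a cost per iteration that is logarithmic in $\kappa$. We know of no such bound for the line search methods.

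## 5 Conclusions and further research

We have shown that the three points in Dafermos' condition may be merged into one. For the unmodified algorithm the price is an absolute constant, and some such price is unavoidable. For the anchored algorithm the threshold remains one. Imposing the condition only for $x=y$ does not suffice for the unmodified algorithm, even for diagonalization with symmetric costs.

We have not determined the best constant for the unmodified algorithm. Theorems 3.1 and 3.2 place it between $1/200$ and $\sqrt{8/9}$. A better lower bound would immediately permit a larger $\lambda$ in [A-PL]. It is also open whether the factor $\log\kappa$ in Corollary 4.1 is necessary. Finally, our proofs use the potential $\Psi$, so they do not cover the approximations with nonsymmetric $A$ that are also admitted in [11], such as the Gauss-Seidel and Newton methods for asymmetric costs.
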